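\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\pf}{\noindent{\bf Proof.}\quad}
\newcommand{\pfof}[1]{\medskip\noindent{\bf Proof of #1.}\quad}
\newcommand{\eop}{\hfill$\Box$\par}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cd}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\cE}{\mathcal E}
\newcommand{\QK}{\tilde Q_K}
\newcommand{\QS}{\tilde Q_S}

\title{\bf An Exact and Asymptotically Maximin Kendall-Type Test for Sphericity of High Dimensional Elliptical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test sphericity from $n$ elliptical observations in $\mathbb R^p$ whose center is unknown and carries no mass. Replacing the pairs in the Kendall's tau-type statistic by larger blocks gives a test whose size is exact, and whose power is free of the radial distribution, in finite samples. For a suitable block size, we approximate its power at every shape matrix by a normal formula with error $O\{\min(n,p)^{-1/3}\}$. As $n,p\to\infty$, the test is asymptotically maximin among all tests against alternatives separated in Frobenius norm. No moment condition and no relation between $n$ and $p$ is needed. We also show that the limits stated by Feng (2015) for the Spearman and Kendall statistics fail for multivariate $t$ data. For i.i.d.\ samples we give the correct power function of the Kendall test, and conditions under which the Spearman test is valid or degenerates.

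\vspace{0.2cm}\noindent{\bf Key words}: Distribution-free test; Elliptical distribution; Grassmann manifold; Kendall's tau-type test; Maximin power; Spearman's rho-type test; Sphericity.
\end{abstract}

\section{Introduction}

Consider observations in $\mathbb R^p$ of the form
\begin{equation}\label{model}
X_i=\theta+R_i\Lambda^{1/2}u_i,\qquad i=1,\ldots,n,
\end{equation}
with $n\ge4$ and $p\ge2$. The center $\theta$ is unknown, and the shape matrix $\Lambda$ is positive definite with $\tr\Lambda=p$. The $u_i$ are independent and uniform on the unit sphere, and the vector of radii $R_i>0$ is independent of them. Every random sample from an elliptical density has this form. The hypotheses are
\[
H_0:\Lambda=I_p\qquad\text{against}\qquad H_1:\Lambda\ne I_p .
\]
Throughout,
\[
D=\Lambda-I_p,\qquad \delta=\tr(D^2)/p,\qquad h=n\delta,\qquad m=\min(n,p).
\]
For fixed $p$, the normal theory goes back to Mauchly (1940) and John (1971). Sign and rank tests for elliptical data were developed by Hallin and Paindaveine (2006) and Sirki\"a et al.\ (2009).

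For growing $p$, tests based on the sample covariance matrix were studied under moment conditions by Ledoit and Wolf (2002), Chen, Zhang and Zhong (2010) and Hu et al.\ (2019). For testing an identity covariance with normal data, Cai and Ma (2013) found the optimal Frobenius separation rate. Hansen, Ploberger and Tong (2026) obtained the power envelope against a dense Gaussian mixture of alternatives when $p/n$ has a finite positive limit.

Spatial signs $U(x)=x/\|x\|$ protect against heavy tails. If $\theta$ is known, the statistic
\[
Q_O=\frac{p}{n(n-1)}\sum_{i\ne j}\{U(X_i-\theta)^TU(X_j-\theta)\}^2-1
\]
is distribution-free, with null variance $\sigma_0^2=4(p-1)/\{n(n-1)(p+2)\}$. It is asymptotically normal under $H_0$ however $n$ and $p$ diverge (Paindaveine and Verdebout 2016). An unknown center causes real difficulty. Zou et al.\ (2014) estimate it, correct the resulting bias through inverse moments of the radius, and require $p=O(n^2)$. The adaptive sign test of Zhao et al.\ (2024) has the same growth restriction. An exact level can be had by passing to $n/2$ disjoint differences, as Banerjee and Ghosh (2024) do for spherical symmetry, but this halves the sample.

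Feng (2015) avoided the center by using all the signs $U_{ij}=U(X_i-X_j)$. With $\sum^*$ a sum over distinct indices and $(n)_k=n!/(n-k)!$, the Spearman (SR) and Kendall (SK) statistics of that paper are
\[
\QS=\frac{2p}{(n)_4}{\sum}^*U_{ij}^TU_{kl}\,U_{kj}^TU_{il}-1,\qquad
\QK=\frac{p}{(n)_4}{\sum}^*(U_{ij}^TU_{kl})^2-1 .
\]
Its Theorems 1--3 assert that, for either statistic $Q$ and every elliptical density,\footnote{Under $H_1$ the variance used there is $\sigma_1^2=\sigma_0^2+n^{-2}(8\delta+4\delta^2)+8n^{-1}p^{-2}\{\tr\Lambda^4-p^{-1}(\tr\Lambda^2)^2\}$. The term in braces lies between $0$ and $\tr(\Lambda^2-I_p)^2\le8p\delta+2p^2\delta^2$, so $\sigma_1/\sigma_0\to1$ when $h=O(1)$.}
\begin{equation}\label{claim}
(Q-\delta)/\sigma_0\cd N(0,1)\qquad\text{as }n,p\to\infty\text{ with }h=O(1).
\end{equation}
These tests also appear in Feng and Liu (2017) and Feng (2026, Section 3.5.2). Our comments concern the statements of the 2015 version.

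We show that (\ref{claim}) is false for both statistics unless the radii concentrate. We then construct a Kendall-type statistic that satisfies (\ref{claim}) throughout model (\ref{model}) and has three further properties. Its level is exact in finite samples. Its power is known at every alternative, local or not, up to $O(m^{-1/3})$. Finally, no test has a larger limiting minimum power over the alternatives $h\ge h_0$. To our knowledge, no earlier test with unknown center is both exact and asymptotically as powerful as the sign test with known center.

Some ingredients are classical. The random subspaces we use follow the matrix angular Gaussian law of Chikuse (1990), and our statistic is a Bingham-type uniformity statistic on the Grassmann manifold (Chikuse and Watson 1995). D\"umbgen, Pauly and Schweizer (2015) symmetrize over more than two observations, using subsample covariance matrices, in order to estimate scatter. Here we keep only the range of such a matrix and let the block size grow.

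\section{High-dimensional rank tests}

Below, $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on the level $\alpha\in(0,1)$. Their values may change from line to line. We write $z_\alpha=\Phi^{-1}(1-\alpha)$. In limit statements, all parameters and the law of the radii may vary with $n$ and $p$.

\subsection{Kendall's tau-type test statistic of order $d$}

In this subsection the radii may be dependent and need not be identically distributed. Fix an integer $d$ such that
\begin{equation}\label{adm}
1\le d\le p-1,\qquad B=\lfloor n/(d+1)\rfloor\ge2 .
\end{equation}
Without looking at the data, choose $B$ disjoint blocks of $d+1$ observations. Let $P_b$ be the orthogonal projection onto the span of the differences $X_i-X_j$ within block $b$. Define
\[
Q_d=\frac{p}{d^2B(B-1)}\sum_{b\ne c}\tr(P_bP_c)-1 .
\]
If $d=1$, each $P_b$ has the form $U_{ij}U_{ij}^T$, and $\QK$ is the average of $Q_1$ over all orderings of the sample. With an orthonormal basis for each block, $Q_d$ takes $O(n^2p)$ operations. We begin with its null distribution.

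\begin{thm}\label{t:null}
Under (\ref{model}) and (\ref{adm}), the law of $Q_d$ depends only on $B$, $d$, $p$ and the eigenvalues of $\Lambda$. Under $H_0$ it is continuous, with mean zero and variance
\[
\nu_d^2=\frac{4(p-d)^2}{d^2B(B-1)(p-1)(p+2)} .
\]
If also $d\le p/2$, then $\sup_x|\Pr(Q_d/\nu_d\le x)-\Phi(x)|\le C(B^{-1/2}+p^{-1})$ under $H_0$.
\end{thm}

Let $t_\alpha$ be an upper $\alpha$ quantile of this null law, which can be simulated from standard normal data. The test $Q_d>t_\alpha$ has size exactly $\alpha$, whatever the center and the radii. Our main result gives its whole power function. Put
\[
\gamma=m^{-1/3}+d^2/m .
\]

\begin{thm}\label{t:power}
Under (\ref{model}) and (\ref{adm}), for every $\Lambda$ and every real $x$,
\begin{align}
\left|\Pr\Big(\frac{nQ_d}{2}>x\Big)-\Phi\Big\{\frac{d}{d+1}\Big(\frac h2-x\Big)\Big\}\right|&\le C(1+|x|)\gamma,\label{p1}\\
\left|\Pr(Q_d>t_\alpha)-\Phi\Big(\frac{d}{d+1}\,\frac h2-z_\alpha\Big)\right|&\le C_\alpha\gamma .\label{p2}
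\end{align}
In particular, for $d=\lfloor m^{1/3}\rfloor$,
\begin{equation}\label{p3}
\left|\Pr(Q_d>t_\alpha)-\Phi\Big(\frac{n\tr(D^2)}{2p}-z_\alpha\Big)\right|\le C_\alpha\min(n,p)^{-1/3}.
\end{equation}
\end{thm}

The factor $d/(d+1)$ reflects the loss of one observation in each block. It disappears when $d$ grows, which gives (\ref{claim}) and a criterion for consistency.

\begin{coro}\label{c:cons}
Assume (\ref{model}), $d\to\infty$ and $d^2/m\to0$. Then $Q_d$ satisfies (\ref{claim}). The power of the test $Q_d>t_\alpha$ tends to one if and only if $h\to\infty$.
\end{coro}

The next corollary compares $Q_d$ with the sign statistic that uses the true center. It also shows that the choice of blocks has no first-order effect under local alternatives.

\begin{coro}\label{c:oracle}
Under the conditions of Corollary \ref{c:cons}, if $h=O(1)$, then $E(Q_d-Q_O)^2/\sigma_0^2\to0$.
\end{coro}

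The power in (\ref{p3}) cannot be improved in the maximin sense, even if the data are known to be normal with a known center and scale.

\begin{thm}\label{t:opt}
Fix $h_0>0$ and let $n,p\to\infty$ in any manner. If the tests $\varphi_n$ satisfy $\limsup E_{N(0,I_p)}\varphi_n\le\alpha$, then
\[
\limsup\ \inf_{\Lambda:\,h=h_0}E_{N(0,\Lambda)}\varphi_n\le\Phi(h_0/2-z_\alpha).
\]
If $d\to\infty$ and $d^2/m\to0$, the infimum of $\Pr(Q_d>t_\alpha)$ over all distributions (\ref{model}) with $h\ge h_0$ converges to this bound.
\end{thm}

When $p/n$ has a finite positive limit, this value agrees with the Gaussian envelope of Hansen et al.\ (2026). We include a proof for all growth rates. The point of the theorem is that one exact test attains the bound over the whole elliptical model.

\subsection{Pairwise Kendall's tau-type test statistic}

For the rest of Section 2 the radii are i.i.d. Define
\[
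a_{ij}=\frac{R_i}{(R_i^2+R_j^2)^{1/2}},\qquad \phi_{ij}=2a_{ij}^2-1=\frac{R_i^2-R_j^2}{R_i^2+R_j^2},
\]
and
\[
\kappa=4E(a_{12}^2a_{13}^2)=1+E(\phi_{12}\phi_{13}).
\]

\begin{thm}\label{t:K}
Under (\ref{model}) with i.i.d.\ radii, for every $\Lambda$ and every real $x$,
\[
\left|\Pr\Big(\frac{n\QK}{2}>x\Big)-\Phi\Big(\frac{h/2-x}{\kappa}\Big)\right|\le C(1+|x|)m^{-1/3}.
\]
Moreover $1\le\kappa\le4/3$, and both bounds are sharp. If $n,p\to\infty$ and $h=O(1)$, then $\QK$ satisfies (\ref{claim}) if and only if $R_1/R_2\to1$ in probability.
\end{thm}

The last condition holds for normal data. It fails for every fixed nondegenerate scale mixture of normals, including the multivariate $t$. The discrepancy with Feng (2015) starts in Lemma 1 of that paper, which states that $\tau_F=E(U_{12}^TU_{13})\to1/2$ under $H_0$. Lemma \ref{l:gram} below gives instead
\[
\tau_F=\tfrac12-\tfrac12E(a_{12}-a_{13})^2+O(p^{-1/2}).
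\]
The level of SK can be restored with the estimator $\hat\kappa=4\sum^*(U_{ij}^TU_{ik})^2/(n)_3$.

\begin{coro}\label{c:K}
Under (\ref{model}) with i.i.d.\ radii, as $n,p\to\infty$,
\[
\Pr(n\QK/2>\hat\kappa z_\alpha)-\Phi\{h/(2\kappa)-z_\alpha\}\to0
\]
uniformly in $\Lambda$ and in the radial law.
\end{coro}

The corrected SK test thus needs asymptotically $\kappa$ times as many observations as the test in (\ref{p3}).

\subsection{Spearman's rho-type test statistic}

For SR the radial law affects the centering. Let $g=2E(a_{12}a_{34}-a_{14}a_{32})^2$.

\begin{thm}\label{t:S}
Under (\ref{model}) with i.i.d.\ radii, $\QS\le\QK$ and $g\ge(\kappa-1)^2/8$. As $n,p\to\infty$, the following hold.
\begin{itemize}
\item[(i)] If $h=O(1)$ and $n\{(\kappa-1)^2+p^{-2}\}\to0$, then $\QS$ satisfies (\ref{claim}).
\item[(ii)] If $\delta\to0$, then $\QS+g\to0$ in probability. If also $\liminf\kappa>1$, then $\QS/\sigma_0\to-\infty$ in probability.
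\end{itemize}
\end{thm}

For normal data $\kappa-1\le E\phi_{12}^2=1/(p+1)$, so (i) applies when $n=o(p^2)$. For $t$ data with fixed degrees of freedom, (ii) applies. The test $\QS>z_\alpha\sigma_0$ then has size tending to zero. Its power also tends to zero whenever $\delta\to0$, even if $h\to\infty$.

\section{Numerical comparison}

The numbers in this section come from the formulas above, not from simulation. We consider two radial laws.
\begin{itemize}
\item[(I)] The radial law of $0.8N(0,I_p)+0.2N(0,9I_p)$. Here $\kappa\to1.1024$ and $g\to0.008192$.
\item[(II)] $\log R_i\sim N(0,s^2)$ with $s\to\infty$. Here $\kappa\to4/3$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Limiting rejection probabilities (\%) at nominal level 5\%.}\label{tab}
\vspace{0.1cm}
\begin{tabular}{lccccccc}\hline\hline
&\multicolumn{3}{c}{Law (I)}&&\multicolumn{3}{c}{Law (II)}\\
Test&$h=0$&$h=2$&$h=4$&&$h=0$&$h=2$&$h=4$\\\hline
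$Q_d$, $d=\lfloor m^{1/3}\rfloor$&5.0&26.0&63.9&&5.0&26.0&63.9\\
$Q_1$ (disjoint pairs)&5.0&12.6&26.0&&5.0&12.6&26.0\\
SK with $\hat\kappa$&5.0&23.0&56.7&&5.0&18.5&44.2\\
SK&6.8&27.9&62.6&&10.9&31.4&60.5\\
SR&0&0&0&&0&0&0\\\hline\hline
\end{tabular}
\end{table}

Table \ref{tab} gives the limiting sizes and powers. Feng (2015) simulated law (I) with $n\le30$. For large $p$, the standardized bias $g/\sigma_0$ of SR is only about $0.12$ at $n=30$, so it is easily missed. At $n=1000$ it is about $4.1$.

Exactness has a cost in small samples. For large $p$, the ratio $\sigma_0/\nu_d$ of null standard deviations is $0.76$ at $(n,d)=(30,5)$ and $0.94$ at $(n,d)=(1000,19)$.

\section{Discussion}

Overlapping pairs remove the center but retain the radial law, even in high dimensions. Spans of disjoint blocks remove both, at a cost that vanishes as the blocks grow. Our results are confined to elliptical data, and we do not claim that the rate $m^{-1/3}$ is optimal. Theorem \ref{t:opt} concerns the worst alternative at a given Frobenius distance, so other tests may do better against sparse or spiked alternatives. Every function of $P_1,\ldots,P_B$ is distribution-free, and it would be of interest to study maximum-type and eigenvalue statistics built from them.

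\section{Appendix}

\noindent{\bf Appendix A: Some useful lemmas}

\medskip
Write $\ip MN=\tr(M^TN)$, with norm $\|\cdot\|_F$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Let $\mathcal H$ be the space of symmetric $p\times p$ matrices of trace zero, with dimension $q=(p-1)(p+2)/2$. We use the following known results.
\begin{itemize}
\item[(F1)] If $f$ is a polynomial of degree at most two in independent standard normal variables, then $\|f\|_r\le(r-1)\|f\|_2$ for $r\ge2$ (Janson 1997, Chapter 5).
\item[(F2)] The least singular value $s_{\min}$ of an $N\times k$ standard normal matrix, $N\ge k\ge2$, satisfies $\Pr\{s_{\min}^{-1}>te\sqrt N/(N-k+1)\}\le t^{-(N-k+1)}$ for $t\ge1$ (Chen and Dongarra 2005; see Halko, Martinsson and Tropp 2011, Appendix A).
\item[(F3)] Let $W$ be a degenerate U-statistic of order two in $N$ i.i.d.\ variables, with $EW=0$, $EW^2=1$ and $EW^4<\infty$. Then $\sup_x|\Pr(W\le x)-\Phi(x)|\le C(|EW^4-3|^{1/2}+N^{-1/2})$ (D\"obler 2024, Theorem 2.1).
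\item[(F4)] If $O$ is Haar distributed on $SO(p)$ and $f$ is $L$-Lipschitz for $\|\cdot\|_F$, then $Ee^{f(O)}\le\exp\{Ef(O)+CL^2/p\}$ (Meckes 2019, Chapter 5).
\item[(F5)] A U-statistic in $n$ i.i.d.\ variables with symmetric kernel $f$ of order at most four has variance at most $4Ef^2/n$. The sum of its Hoeffding components of orders three and four has second moment at most $CEf^2/n^3$ (Hoeffding 1948).
\end{itemize}

Let $Z$ be a $p\times d$ standard normal matrix with rows $z_i^T$, where $1\le d\le p-1$. Let $P$ and $P^0$ be the projections onto the column spaces of $\Lambda^{1/2}Z$ and $Z$. Put
\[
\Xi=EP,\qquad \Xi_0=\Xi-(d/p)I_p,\qquad A=P-\Xi,\qquad A^0=P^0-(d/p)I_p .
\]

\begin{lemma}\label{l:iso}
(i) Let $Y,Y'$ be bounded random elements of $\mathcal H$ whose joint law is invariant under simultaneous orthogonal conjugation. Then $EY=0$ and, for $M,M'\in\mathcal H$,
\[
E\ip YM\ip{Y'}{M'}=q^{-1}E\ip Y{Y'}\,\ip M{M'}.
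\]
(ii) For symmetric $M$ and convex $f$,
\[
\var\ip{P^0}M\le2dp^{-2}\|M\|_F^2,\qquad Ef(\ip{P^0}M)\le Ef\{\tr(Z^TMZ)/p\}.
\]
\end{lemma}

\pf The matrix $EY$ is scalar and has trace zero. An orthogonally invariant bilinear form on symmetric matrices is a linear combination of $\ip M{M'}$ and $\tr M\tr M'$. Summing over an orthonormal basis of $\mathcal H$ identifies the constant in (i). The variance bound follows because $\|A^0\|_F^2=d(p-d)/p$. Given $P^0$, the law of $Z$ is invariant under orthogonal maps of its column space, and $E(\tr ZZ^T\mid P^0)=pd$ by invariance. Hence $E(ZZ^T\mid P^0)=pP^0$, and Jensen's inequality gives the last claim. \eop

\begin{lemma}\label{l:clt}
Let $Y_1,\ldots,Y_N$, $N\ge2$, be i.i.d.\ centered elements of $\mathcal H$ whose covariance operator is a positive multiple of the identity. Put $\xi_{ij}=\ip{Y_i}{Y_j}/\|\ip{Y_1}{Y_2}\|_2$ and $W=\binom N2^{-1/2}\sum_{i<j}\xi_{ij}$. If $E\xi_{12}^4\le K$, then
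\[
\sup_x|\Pr(W\le x)-\Phi(x)|\le C\{(K/N)^{1/2}+p^{-1}\}.
\]
\end{lemma}

\pf In the expansion of $E(\sum\xi_{ij})^4$, a term vanishes if some index occurs only once. There are $O(N^3)$ terms with at most three distinct indices, each at most $K$ in absolute value. The remaining terms are of two kinds. There are $3\binom N2\binom{N-2}2$ terms of the form $E\xi_{12}^2\xi_{34}^2=1$, and $O(N^4)$ of the form $E\xi_{12}\xi_{23}\xi_{34}\xi_{41}=1/q$. Since $K\ge1$, we get $|EW^4-3|\le C(K/N+1/q)$. Now apply (F3). \eop

\medskip
The next three lemmas compare the statistic under $\Lambda$ with its null version on the same probability space. Let $B\ge2$ be any integer with $dB\ge n/4$, and let $(P_b,P_b^0)$, $b\le B$, be independent copies of $(P,P^0)$. Define
\[
T=\frac{p}{d^2B(B-1)}\sum_{b\ne c}\ip{P_b}{P_c}-1,
\]
define $T^0$ likewise from the $P_b^0$, and put $\Delta=T-T^0$ and $\mu=E\Delta$. The law of $(T,T^0)$ depends on $\Lambda$ only through its eigenvalues, so we take $\Lambda$ diagonal with entries $\lambda_1\ge\cdots\ge\lambda_p$. Expanding $P_b=\Xi+A_b$ into orthogonal terms gives
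\begin{equation}\label{hoef}
\mu=\frac p{d^2}\|\Xi_0\|_F^2,\qquad
\var\Delta=\frac{p^2}{d^4}\Big\{\frac{4V_1}{B}+\frac{2V_2}{B(B-1)}\Big\},
\end{equation}
where $V_1=\var\ip P{\Xi_0}$ and $V_2=E(\ip{A_1}{A_2}-\ip{A_1^0}{A_2^0})^2$. Put
\[
\ell=d\lambda_1/p,\qquad \omega=d^3\delta/p .
\]
We shall use $\sum_i\lambda_i^2=p(1+\delta)$ and $\delta\le\lambda_1\le1+(p\delta)^{1/2}$.

\begin{lemma}\label{l:reg}
If $\ell\le1/50$, then $|\sqrt\mu-\sqrt\delta|\le C\ell\sqrt\delta$ and
\[
n^2\var\Delta\le C\{h(p^{-1}+\delta)(1+\omega)+\delta+\delta^2+\omega+\omega^2(1+\delta)^2\}.
\]
\end{lemma}

\pf {\it Step 1: moment bounds.} Let $S=Z^T\Lambda Z=\sum_i\lambda_iz_iz_i^T$ and $S_0=Z^TZ$. Since $\lambda_i\le p/(50d)$ and $\sum_i\lambda_i=p$, the vector $(\lambda_i)$ is a convex combination of vectors having $50d$ entries equal to $p/(50d)$ and the others zero. The least eigenvalue of $S$ is concave in $(\lambda_i)$, so $\|S^{-1}\|^{10}$ is convex. Hence
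\[
E\|S^{-1}\|^{10}\le(50d/p)^{10}Es_{\min}^{-20},
\]
where $s_{\min}$ belongs to a $50d\times d$ standard normal matrix. Adding a column cannot increase $s_{\min}$, so (F2) with $k=d+1$ gives $Es_{\min}^{-20}\le Cd^{-10}$. The argument also applies to $S_0$. Thus
\begin{equation}\label{inv}
\big\|\,\|S^{-1}\|\,\big\|_{10}+\big\|\,\|S_0^{-1}\|\,\big\|_{10}\le C/p .
\end{equation}
For symmetric $M$ we have $E\|Z^TMZ\|_F^2=d(d+1)\|M\|_F^2+d(\tr M)^2$. Minkowski's inequality and (F1), applied to the entries, give
\begin{equation}\label{quad}
\big\|\,\|Z^TMZ\|_F\big\|_{10}\le Cd(\|M\|_F+|\tr M|),\qquad \big\|\,\|z_i\|\,\big\|_{10}\le C\sqrt d .
\end{equation}

{\it Step 2: the mean.} Put $y_{ij}=z_i^TS^{-1}z_j$ and $\bar y_i=Ey_{ii}$. Then $P_{ij}=(\lambda_i\lambda_j)^{1/2}y_{ij}$, so the $y_{ij}$ are bounded. Changing the signs of rows of $Z$ shows that $\Xi$ is diagonal. Also $\Xi_{ii}=\lambda_i\bar y_i$ and $\sum_j\lambda_j\bar y_j=d$.

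For $i\ne j$, replace $(z_i,z_j)$ by $(z_i\cos t+z_j\sin t,\ z_j\cos t-z_i\sin t)$. This preserves the law of $Z$, and the derivative of $S$ at $t=0$ is $(\lambda_i-\lambda_j)(z_iz_j^T+z_jz_i^T)$. The derivative of $Ey_{ij}$ is zero, which means that
\[
\bar y_j-\bar y_i=(\lambda_i-\lambda_j)E(y_{ii}y_{jj}+y_{ij}^2).
\]
By (\ref{inv}) and (\ref{quad}), $|\bar y_i-\bar y_j|\le C(d/p)^2|\lambda_i-\lambda_j|$. Now $\Xi_{ii}-d\lambda_i/p=\lambda_i\sum_j(\lambda_j/p)(\bar y_i-\bar y_j)$. Jensen's inequality with weights $\lambda_j/p$ gives
\[
\Big\|\Xi-\frac dp\Lambda\Big\|_F^2\le\frac{Cd^4\lambda_1}{p^5}\sum_{i,j}\lambda_i\lambda_j(\lambda_i-\lambda_j)^2\le\frac{Cd^4\lambda_1^2\delta}{p^3},
\]
where we used $(\lambda_i-\lambda_j)^2\le2(\lambda_i-1)^2+2(\lambda_j-1)^2$. Since $\Xi-(d/p)\Lambda=\Xi_0-(d/p)D$, the triangle inequality proves the first claim. In particular $\|\Xi_0\|_F^2\le Cd^2\delta/p$.

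{\it Step 3: the term $V_1$.} We have
\[
P=\Lambda^{1/2}(P^0+N)\Lambda^{1/2},\qquad N=-ZS^{-1}(Z^TDZ)S_0^{-1}Z^T .
\]
As $\tr D=0$, H\"older's inequality with (\ref{inv}) and (\ref{quad}) yields
\begin{equation}\label{N}
EN_{ij}^2\le C\omega dp^{-2},\qquad E\ip NM^2\le C\omega dp^{-2}(\|M\|_F+|\tr M|)^2 .
\end{equation}
Take $M=\Lambda\Xi_0$. Then $\tr M=\tr(D\Xi_0)$, so $\|M\|_F+|\tr M|\le\{1+2(p\delta)^{1/2}\}\|\Xi_0\|_F$. Since $\ip P{\Xi_0}=\ip{P^0}M+\ip NM$, Lemma \ref{l:iso} and (\ref{N}) give
\[
V_1\le Cd^3p^{-3}\delta(1+p\delta)(1+\omega).
\]

{\it Step 4: the term $V_2$.} Let $F=A-A^0$ and $f_{ij}=EF_{ij}^2$. The entry $F_{ij}$ is the centered version of $(\sqrt{\lambda_i\lambda_j}-1)P^0_{ij}+\sqrt{\lambda_i\lambda_j}N_{ij}$. Hence
\[
f_{ij}\le Cdp^{-2}\{(\sqrt{\lambda_i\lambda_j}-1)^2+\omega\lambda_i\lambda_j\}.
\]
For $x\ge0$, both $(\sqrt x-1)^2$ and $(\sqrt x-1)^4$ are at most $(x-1)^2$. Also $\sum_{i,j}(\lambda_i\lambda_j-1)^2=p^2(2\delta+\delta^2)$. Therefore
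\begin{gather*}
\sum_{i,j}f_{ij}\le Cd(\delta+\delta^2+\omega),\qquad \sum_if_{ii}\le C\frac dp\{\delta+\omega(1+\delta)\},\\
\sum_{i,j}f_{ij}^2\le C\frac{d^2}{p^2}\{\delta+\delta^2+\omega^2(1+\delta)^2\}.
\end{gather*}
With $F_b=A_b-A_b^0$ we have $V_2\le6E\ip{F_1}{A_2^0}^2+3E\ip{F_1}{F_2}^2$. The first expectation is at most $2dp^{-2}\sum_{i,j}f_{ij}$ by Lemma \ref{l:iso}. By sign symmetry, $EF_{ij}F_{kl}$ vanishes unless $i=j$ and $k=l$, or $\{i,j\}=\{k,l\}$. Thus
\[
E\ip{F_1}{F_2}^2=\sum_{i,j,k,l}(EF_{ij}F_{kl})^2\le\Big(\sum_if_{ii}\Big)^2+2\sum_{i,j}f_{ij}^2 .
\]
It follows that $V_2\le Cd^2p^{-2}\{\delta+\delta^2+\omega+\omega^2(1+\delta)^2\}$. Insert the bounds for $V_1$ and $V_2$ in (\ref{hoef}) and use $dB\ge n/4$. \eop

\begin{lemma}\label{l:shift}
There is an absolute constant $c_*\in(0,1/2]$ such that the following hold for every $\Lambda$ when $\gamma\le c_*$.
\begin{itemize}
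\item[(i)] If $h\le1/\gamma$, then $E(n\Delta-h)^2\le C\gamma^3(1+h)^2$.
\item[(ii)] If $h>1/\gamma$, then $n\mu\ge c_*/\gamma$ and $\var\Delta\le C\gamma\mu^2$.
\end{itemize}
\end{lemma}

\pf The definition of $\gamma$ gives $1/m\le\gamma^3$ and $d^2/m\le\gamma$. Hence $d/m\le\gamma^2$, $\delta\le h\gamma^3$ and $\omega\le h\gamma^3$.

In case (i), $\delta\le1$, $\omega\le1$ and $\ell\le(d/m)(1+\sqrt h)\le2\gamma^{3/2}$. For small $c_*$, Lemma \ref{l:reg} gives $|n\mu-h|\le C\gamma^{3/2}h$ and $n^2\var\Delta\le C\gamma^3(1+h)^2$.

For (ii), choose an absolute $c_0\in(0,1/50]$ so small that $\ell\le c_0$ implies $\mu\ge\delta/4$ in Lemma \ref{l:reg}. Suppose first that $\ell\le c_0$. Then $n\mu\ge1/(4\gamma)$ and $\omega\le d^2\ell\le d^2$. Since $h>1$,
\[
\frac{\var\Delta}{\delta^2}\le C\Big\{\frac{1+\omega}{m}+\frac{\omega+\omega^2}{h^2}+\frac{\omega^2}{n^2}\Big\}\le C\gamma .
\]

Suppose now that $\ell>c_0$. The vector $\Lambda^{1/2}Zz_1/\|z_1\|$ lies in the range of $P$, so
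\[
P_{11}\ge\frac{\lambda_1\|z_1\|^2}{\lambda_1\|z_1\|^2+\sum_{j\ge2}\lambda_j(z_j^Tz_1)^2/\|z_1\|^2}.
\]
Given $z_1$, the sum in the denominator has mean at most $p$. Let $f(t)=t/(1+t)$. Conditional Jensen's inequality and then the concavity of $f$ give
\[
\Xi_{11}\ge Ef(c_0\|z_1\|^2/d)\ge Ef(c_0Z_{11}^2)=:2c_1>0 .
\]
If $c_*\le c_1$, then $d/p\le c_1$ and $\|\Xi_0\|_F\ge c_1$. Hence $n\mu\ge c_1^2np/d^2\ge c_1^2/\gamma$. Since $\|P\|_F^2=\|P^0\|_F^2=d$, we have $V_1\le d\|\Xi_0\|_F^2$ and $V_2\le4d^2$. By (\ref{hoef}), $\var\Delta/\mu^2\le C(d/B+d^2/B^2)\le C\gamma$. Decreasing $c_*$ if necessary completes the proof. \eop

\begin{lemma}\label{l:transfer}
Let $(\bar T,\bar T^0)$ be an average of finitely many pairs, possibly dependent, each distributed as $(T,T^0)$. Suppose that $s\in[1,2]$ and $\sup_x|\Pr(n\bar T^0/2\le x)-\Phi(x/s)|\le\epsilon$. Then, for every $x$,
\[
|\Pr(n\bar T/2>x)-\Phi\{(h/2-x)/s\}|\le\epsilon+C(1+|x|)\gamma .
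\]
\end{lemma}

\pf We may assume $\gamma\le c_*$ and $|x|\le c_*/(8\gamma)$, since otherwise the bound is trivial. The difference $\bar\Delta=\bar T-\bar T^0$ has mean $\mu$ and variance at most $\var\Delta$. It therefore satisfies the bounds of Lemma \ref{l:shift}.

Let $h\le1/\gamma$, and put $y=h/2-x$ and $t=\gamma(1+h)/2$. By Markov's inequality, $\Pr(|n\bar\Delta-h|>2t)\le C\gamma$. Up to an error $\epsilon+C\gamma$, the probability $\Pr(n\bar T/2>x)$ thus lies between $\Phi\{(y-t)/s\}$ and $\Phi\{(y+t)/s\}$. Now $t\le\gamma|y|+\gamma(1+|x|)$. Moving $y$ by at most $\gamma|y|$ changes $\Phi(y/s)$ by at most $C\gamma$, because $\gamma\le1/2$ and $|y|\Phi'(y/4)$ is bounded. A further move of at most $\gamma(1+|x|)$ changes it by at most that amount.

Let $h>1/\gamma$. By Chebyshev's inequality, $n\bar\Delta/2\ge c_*/(4\gamma)$ outside an event of probability at most $C\gamma$. Hence
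\[
\Pr(n\bar T/2\le x)\le\Phi\{-c_*/(16\gamma)\}+\epsilon+C\gamma\le\epsilon+C\gamma .
\]
Also $h/2-x\ge1/(4\gamma)$, so $1-\Phi\{(h/2-x)/s\}\le C\gamma$. \eop

\medskip
The last two lemmas are needed only for SK and SR.

\begin{lemma}\label{l:rad}
For i.i.d.\ radii, let $\beta=E\phi_{12}^2$. Then
\[
\beta/3\le\kappa-1\le\min(\beta/2,\,1/3),\qquad \beta^2/32\le g\le8\beta^2 .
\]
\end{lemma}

\pf Put $(x,y,z)=(\phi_{12},\phi_{23},\phi_{31})$. Each of $xy$, $yz$, $zx$ has mean $1-\kappa$. Since $(1+\phi_{ij})/(1-\phi_{ij})=R_i^2/R_j^2$, we have $x+y+z=-xyz$. Squaring gives
\[
3\beta-6(\kappa-1)=E(xyz)^2\in[0,\beta].
\]
Also $xy+yz+zx\ge-1$ on $[-1,1]^3$, as one checks at the vertices. These facts prove the bounds on $\kappa$.

Put $w=a_{12}a_{34}-a_{14}a_{32}$ and $w'=a_{21}a_{43}-a_{23}a_{41}$. They have the same law, and $g=2Ew^2$. The variables $y_1=\phi_{12}\phi_{34}$, $y_2=\phi_{13}\phi_{42}$, $y_3=\phi_{14}\phi_{23}$ are cyclically exchangeable, and $\sum_{k<l}(y_k+y_l)^2\ge\sum_ky_k^2$. So $E(y_1+y_3)^2\ge\beta^2$. On the other hand,
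\[
(y_1+y_3)/2=(a_{12}a_{34})^2-(a_{14}a_{32})^2+(a_{21}a_{43})^2-(a_{23}a_{41})^2 .
\]
Thus $|y_1+y_3|\le4(|w|+|w'|)$, and $\beta^2\le64Ew^2=32g$.

For the upper bound let $b_1=(R_1^2+R_2^2)(R_3^2+R_4^2)$, $b_2=(R_1^2+R_3^2)(R_2^2+R_4^2)$ and $b_3=(R_1^2+R_4^2)(R_2^2+R_3^2)$. Then $b_3-b_1=\phi_{13}\phi_{24}b_2$, $b_2\le b_1+b_3$ and $R_1^2R_3^2\le\min(b_1,b_3)$. Hence
\[
|w|=\frac{R_1R_3|b_3-b_1|}{\sqrt{b_1b_3}\,(\sqrt{b_1}+\sqrt{b_3})}\le2|\phi_{13}\phi_{24}|,
\]
which gives $g\le8\beta^2$. \eop

\begin{lemma}\label{l:gram}
Let $\delta\le1$, $\cE=(u_i^T\Lambda u_j)_{i,j\le4}-I_4$ and $\rho=\|\cE\|$. Then $\|\rho\|_6\le Cp^{-1/2}$. For unit vectors $v,v'\in\mathbb R^4$, the cosine of the angle between $\sum_iv_i\Lambda^{1/2}u_i$ and $\sum_iv_i'\Lambda^{1/2}u_i$ is $v^Tv'+O(\rho)$. If $v^Tv'=0$, it is
\[
v^T\cE v'\{1-(v^T\cE v+v'^T\cE v')/2\}+O(\rho^3).
\]
The implied constants are absolute.
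\end{lemma}

\pf Write $u_i=\zeta_i/\|\zeta_i\|$ with independent $\zeta_i\sim N(0,I_p)$. Lengths and directions are independent, so $p\|\cE_{11}\|_6\le\|\zeta_1^TD\zeta_1\|_6$ and $p\|\cE_{12}\|_6\le\|\zeta_1^T\Lambda\zeta_2\|_6$. Both are at most $C\sqrt p$ by (F1). The cosine equals
\[
(v^Tv'+v^T\cE v')\{(1+v^T\cE v)(1+v'^T\cE v')\}^{-1/2}.
\]
The expansions follow from Taylor's formula if $\rho\le1/2$, and from the boundedness of the cosine otherwise. \eop

\medskip
We apply this lemma to $v_{ij}=a_{ij}e_i-a_{ji}e_j$, where the $e_i$ form the standard basis of $\mathbb R^4$. The corresponding direction in $\mathbb R^p$ is $U_{ij}$. Note that $\cE$ is independent of the radii.

\bigskip
\noindent{\bf Appendix B: Proofs of the theorems}

\medskip
A superscript $0$ on a statistic means that it is computed from $\varepsilon_i=R_iu_i$ in place of $X_i$.

\pfof{Theorem \ref{t:null}} Condition on the radii. Since $d+1\le p$, the $\varepsilon_i$ in a block are almost surely linearly independent, and their differences span a space of dimension $d$. The law of this space is orthogonally invariant. There is only one such law on the Grassmann manifold, namely that of the column space of $Z$. The blocks are conditionally independent, and the differences of the $X_i$ span the image of this space under $\Lambda^{1/2}$. Condition (\ref{adm}) implies $dB\ge n/4$, and we obtain
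\begin{equation}\label{rep}
(Q_d,Q_d^0)\ \text{has the law of}\ (T,T^0),\ \text{whatever the radii.}
\end{equation}
This proves the first claim.

Next, $T^0=pd^{-2}\binom B2^{-1}\sum_{b<c}\ip{A_b^0}{A_c^0}$. The summands are centered and uncorrelated. By Lemma \ref{l:iso}(i), each has variance $d^2(p-d)^2/(p^2q)$, which gives $\nu_d^2$. As $\nu_d>0$, $T^0$ is a nonconstant rational function of normal variables, so it has no atoms.

Lemma \ref{l:iso}(ii) and (F1), applied given $A_2^0$, yield $E\ip{A_1^0}{A_2^0}^4\le Cd^4/p^4$. If $d\le p/2$, then $E\ip{A_1^0}{A_2^0}^2\ge d^2/(4p^2)$. So Lemma \ref{l:clt} applies with $K\le C$. \eop

\pfof{Theorem \ref{t:power}} We may assume $\gamma\le1/2$, so that $d\le p/2$. Put $s=(d+1)/d$. Then $n\nu_d/2=s\{1+O(d/m)\}$ and $B^{-1/2}\le2(d/n)^{1/2}\le2\gamma$. Theorem \ref{t:null} gives
\[
\sup_x|\Pr(nQ_d^0/2\le x)-\Phi(x/s)|\le C\gamma .
\]
Now (\ref{p1}) follows from (\ref{rep}) and Lemma \ref{l:transfer}.

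At $x=nt_\alpha/2$, the last display gives $|x/s-z_\alpha|\le C_\alpha\gamma$, provided $\gamma$ is below a constant depending on $\alpha$. Then (\ref{p1}) implies (\ref{p2}). For larger $\gamma$, (\ref{p2}) is trivial.

The choice $d=\lfloor m^{1/3}\rfloor$ satisfies (\ref{adm}) and gives $\gamma\le2m^{-1/3}$. The normal probabilities in (\ref{p2}) and (\ref{p3}) differ by at most
\[
\frac h{2(d+1)}\sup_{h/4\le y\le h/2}\Phi'(y-z_\alpha)\le\frac{C_\alpha}{d+1}\le C_\alpha m^{-1/3}.
\]
This proves (\ref{p3}). \eop

\pfof{Theorem \ref{t:opt}} Attainment follows from (\ref{p2}). For the bound we compute the second moment of a mixture likelihood ratio, as in Cai and Ma (2013). We then identify the ratio by matching second moments, a device familiar from Janson (1995).

Let $r=\lceil p/\sqrt m\rceil$, $\epsilon=r/p$ and $\delta=h_0/n$. Let $\Pi$ be a diagonal projection of rank $r$, and set
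\[
D=a(\Pi-\epsilon I_p),\qquad a=[\delta/\{\epsilon(1-\epsilon)\}]^{1/2}.
\]
Then $r\to\infty$, $\epsilon\to0$ and $a^2=O(n^{-1/2})$. Also $\tr D=0$, $\|D\|_F^2=p\delta$ and $\|D\|\le a$. Take $m$ large, so that $a^2\le1/2$. With $O$ Haar distributed on $SO(p)$, put $D'=ODO^T$. Every $I_p+D'$ is a shape matrix with $h=h_0$.

Let $L$ be the likelihood ratio of the mixture of the laws $N(0,I_p+D')^{\otimes n}$ to $N(0,I_p)^{\otimes n}$, and let $E_0$ denote the null expectation. Gaussian integration and invariance give
\[
E_0L^2=Ee^{-nG/2},\qquad G=\log\det(I_p-DD').
\]
Write $-G=\tr(DD')+J$, where $J=\sum_{k\ge2}\tr\{(DD')^k\}/k$.

{\it Step 1: the remainder $J$.} The map $O\mapsto D'$ is $2a$-Lipschitz. By telescoping, $O\mapsto\tr\{(DD')^k\}/k$ is $2a^{2k-1}\|D\|_F$-Lipschitz. So $G$ and $J$ have Lipschitz constants at most $4a(p\delta)^{1/2}$ and $4a^3(p\delta)^{1/2}$.

Write $\det(I_p+zD)=\sum_k\pi_kz^k$, so that $\pi_1=0$. For complex $z$ and real $x$ we have $|1+zx|\le\exp(x\operatorname{Re}z+x^2|z|^2/2)$. Hence $|\det(I_p+zD)|\le\exp(|z|^2p\delta/2)$, and Cauchy's estimate at $|z|^2=k/(p\delta)$ gives $\pi_k^2\le(ep\delta/k)^k$. By invariance, each principal minor of $D'$ of order $k$ has mean $\pi_k/\binom pk$. Since $D$ is diagonal and $\binom pk\ge(p/k)^k$,
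\[
Ee^G=\sum_k(-1)^k\pi_k^2\Big/\binom pk\ge1-\sum_{k\ge2}(e\delta)^k\ge1-C\delta^2 .
\]
By (F4), $Ee^G\le\exp(EG+Ca^2\delta)$. As $ED'=0$ and $\delta\le a^2$, we get $EJ=-EG\le Ca^2\delta$. A second use of (F4) gives, for fixed $s>0$,
\begin{equation}\label{J}
Ee^{snJ}\le\exp(Csh_0a^2+Cs^2h_0na^6)\to1 .
\end{equation}

{\it Step 2: the main term.} We have $\tr(DD')=a\ip D{O\Pi O^T}$ and $\|naD/p\|\le h_0/\{r(1-\epsilon)\}\to0$. Lemma \ref{l:iso}(ii), with $r$ in place of $d$, gives for fixed $s>1$
\[
Ee^{sn\tr(DD')/2}\le\det(I_p-snaD/p)^{-r/2}\to e^{s^2h_0^2/4}.
\]
Combine this with (\ref{J}) by H\"older's inequality and let $s\downarrow1$. With $\eta=h_0/2$, we obtain $\limsup E_0L^2\le e^{\eta^2}$.

{\it Step 3: the power bound.} Let $W=nQ_d/2$ with $d=\lfloor m^{1/3}\rfloor$, and let $\zeta\sim N(0,1)$. By (\ref{p1}), $W$ converges in law to $\zeta$ under the null and to $\zeta+\eta$ under the mixture. Put $f(x)=e^{\eta x-\eta^2/2}$ and $f_M=\min(f,M)$. Then $Ef(\zeta)^2=e^{\eta^2}$ and $E_0Lf_M(W)\to Ef(\zeta)f_M(\zeta)$. Therefore
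\[
\limsup E_0\{L-f_M(W)\}^2\le E\{f(\zeta)-f_M(\zeta)\}^2,
\]
and the right side tends to zero as $M\to\infty$. With $k=f(z_\alpha)$, it follows that
\[
\limsup E_0\varphi_nL\le k\alpha+\limsup E_0(L-k)_+\le k\alpha+E\{f(\zeta)-k\}_+=\Phi(\eta-z_\alpha).
\]
The minimum power is at most the average power $E_0\varphi_nL$. \eop

\pfof{Theorem \ref{t:K}} We may assume that $m$ is large. Let $A_{ij}=U_{ij}^0U_{ij}^{0T}-I_p/p$. Then $\QK^0$ is the U-statistic with kernel
\[
f=\tfrac p3(\ip{A_{12}}{A_{34}}+\ip{A_{13}}{A_{24}}+\ip{A_{14}}{A_{23}}).
\]
Lemma \ref{l:iso} gives $Ef^2\le2$ and $E(f\mid\varepsilon_1)=0$. With $Y_i=E(A_{ij}\mid\varepsilon_i)$, $j\ne i$, we have $E(f\mid\varepsilon_1,\varepsilon_2)=(2p/3)\ip{Y_1}{Y_2}$. By (F5),
\[
\QK^0=4p\binom n2^{-1}\sum_{i<j}\ip{Y_i}{Y_j}+r_n,\qquad Er_n^2\le Cn^{-3}.
\]
Orthogonal equivariance, in particular under maps fixing $u_1$, shows that $Y_1=b(R_1)(u_1u_1^T-I_p/p)$, where
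\[
(1-p^{-1})b(R_1)=E\{(u_1^TU_{12}^0)^2\mid R_1\}-p^{-1}.
\]
Hence $|b|\le1$. Lemma \ref{l:gram} with $\Lambda=I_p$ gives $b(R_1)=E(a_{12}^2\mid R_1)+O(p^{-1/2})$. Thus $4Eb(R_1)^2=\kappa+O(p^{-1/2})$, and $\kappa\in[1,4/3]$ by Lemma \ref{l:rad}.

The leading term of $\QK^0$ has standard deviation $4Eb(R_1)^2\sigma_0$. Since $b$ is bounded and $Eb(R_1)^2$ is bounded below, the moment bounds in the proof of Theorem \ref{t:null}, with $d=1$, let us apply Lemma \ref{l:clt} with $K\le C$. Also $\Pr(n|r_n|>n^{-1/3})\le Cn^{-1/3}$. Consequently
\[
\sup_x|\Pr(n\QK^0/2\le x)-\Phi(x/\kappa)|\le Cm^{-1/3}.
\]
The pair $(\QK,\QK^0)$ is the average of $(Q_1,Q_1^0)$ over all orderings. Lemma \ref{l:transfer} with $d=1$ and $s=\kappa$ proves the stated bound.

It follows that, for $h=O(1)$, (\ref{claim}) holds exactly when $\kappa\to1$. By Lemma \ref{l:rad} this means $E\phi_{12}^2\to0$, that is, $R_1/R_2\to1$ in probability. Constant radii give $\kappa=1$. If $\log R_i=s\zeta_i$ with standard normal $\zeta_i$ and $s\to\infty$, then $\phi_{ij}\to\operatorname{sign}(\zeta_i-\zeta_j)$ and $\kappa\to4/3$. \eop

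\pfof{Theorem \ref{t:S}} The bound on $g$ follows from Lemma \ref{l:rad}. Put
\[
\psi=U_{12}^TU_{34}+U_{13}^TU_{42}+U_{14}^TU_{23}.
\]
A permutation of the four indices changes at most the sign of $\psi$. Expand $\psi^2$ and average over ordered quadruples. Each of the three squares averages to $(\QK+1)/p$, and each of the six cross products to $-(\QS+1)/(2p)$. So $\Gamma=\QK-\QS$ is the U-statistic with kernel $p\psi^2/3$. In particular $\Gamma\ge0$.

In both parts we may assume $\delta\le1$. Apply Lemma \ref{l:gram} to the three terms of $\psi$. The linear part is $\sum_{i<j}w_{ij}\cE_{ij}$, where $w_{13}=a_{12}a_{34}-a_{14}a_{32}$. By symmetry, $Ew_{ij}^2=g/2$ for all six pairs. The $\cE_{ij}$, $i<j$, are centered and uncorrelated with variance $(1+\delta)/p$. The linear part therefore has second moment $3(1+\delta)g/p$.

The quadratic part vanishes when the four radii are equal. To see this, let $t_1=\cE_{12}+\cE_{34}$, $t_2=\cE_{13}+\cE_{24}$ and $t_3=\cE_{14}+\cE_{23}$. For equal radii that part is
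\[
-\tfrac14\sum_{\rm cyclic}(t_2-t_3)(\tfrac12\tr\cE-t_1)=0 .
\]
In general its coefficients are polynomials in the $a_{ij}\in[0,1]$, and $|a_{ij}-2^{-1/2}|\le|\phi_{ij}|$. So it is $O(\rho^2\max_{i<j\le4}|\phi_{ij}|)$. Since $\rho$ is independent of the radii, the triangle inequality in $L^2$ gives
\begin{equation}\label{gap}
\big|(E\Gamma)^{1/2}-\{(1+\delta)g\}^{1/2}\big|\le C\{(\beta/p)^{1/2}+p^{-1}\}.
\end{equation}

By (\ref{gap}) and Lemma \ref{l:rad}, $E\Gamma\le C\{(\kappa-1)^2+p^{-2}\}$. Under the conditions of (i), $n\Gamma\to0$ in probability and $\kappa\to1$. Theorem \ref{t:K} then proves (i).

For (ii), (\ref{gap}) gives $E\Gamma-g\to0$. Since $|\psi|\le C\rho$, (F5) gives $\var\Gamma\le C/n$. With $d=1$ we have $\ell\le p^{-1}+(\delta/p)^{1/2}\to0$, so Lemma \ref{l:reg} and Theorem \ref{t:null} give $E\QK^2\le EQ_1^2\to0$. Hence $\QS+g\to0$ in probability. If $\liminf\kappa>1$, then $\liminf g>0$, while $\sigma_0\to0$. \eop

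\bigskip
\noindent{\bf Appendix C: Proofs of the corollaries}

\pfof{Corollary \ref{c:cons}} Here $\gamma\to0$, $d/(d+1)\to1$ and $n\sigma_0/2\to1$. The two claims follow from (\ref{p1}) and (\ref{p2}). \eop

\pfof{Corollary \ref{c:oracle}} The pair $(Q_O,Q_O^0)$ has the law of $(T,T^0)$ with $d=1$ and $B=n$. By Lemma \ref{l:shift}(i), both $n(Q_O-Q_O^0)-h$ and $n(Q_d-Q_d^0)-h$ tend to zero in $L^2$. It remains to compare $Q_d^0$ with $Q_O^0$. We condition on the radii.

The vector $v=(I_p-P_b^0)\varepsilon_i$ is the same for all $i$ in block $b$. So $\|v\|\le\|\sum_{i\in b}w_i\varepsilon_i\|$ whenever $\sum_{i\in b}w_i=1$. Taking $w_i$ proportional to $R_i^{-2}$ gives $E\|v\|^2\le(\sum_{i\in b}R_i^{-2})^{-1}$. Therefore
\[
\sum_{i\in b}E\|P_b^0u_i\|^2=d+1-E\|v\|^2\sum_{i\in b}R_i^{-2}\ge d .
\]
Put $H_i=u_iu_i^T-I_p/p$ and $k_i=E\ip{A_b^0}{H_i}$ for $i\in b$. Then $\sum_{i\in b}k_i\ge d(p-d-1)/p\ge0$.

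We have $Q_O^0=p\binom n2^{-1}\sum_{i<j}\ip{H_i}{H_j}$. For $b\ne c$, the expectation $E\ip{A_b^0}{A_c^0}\ip{H_i}{H_j}$ is zero unless each of the two blocks contains one of $i,j$. In that case it equals $k_ik_j/q$ by Lemma \ref{l:iso}(i). Summing gives
\[
E(Q_d^0Q_O^0)\ge\frac{2(p-d-1)^2}{n(n-1)q}=\sigma_0^2\Big(1-\frac d{p-1}\Big)^2 .
\]
Since $\nu_d/\sigma_0\to1$ and $d/p\to0$, we conclude that $E(Q_d^0-Q_O^0)^2=o(\sigma_0^2)$. \eop

\pfof{Corollary \ref{c:K}} If $\delta\le1$, Lemma \ref{l:gram} gives $U_{12}^TU_{13}=a_{12}a_{13}+O(\rho)$. Thus $E\hat\kappa=\kappa+O(p^{-1/2})$, and $\var\hat\kappa\le C/n$ by (F5). The claim follows from Theorem \ref{t:K}. If $\delta>1$, then $h>n$. Since $0\le\hat\kappa\le4$, Theorem \ref{t:K} at $x=4|z_\alpha|$ shows that the rejection probability tends to one uniformly, as does the normal expression. \eop

\vspace{0.8cm}
\noindent{\bf References}

\begin{description}\small
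\item {\sc Banerjee, B.} and {\sc Ghosh, A. K.} (2024). Exact distribution-free tests of spherical symmetry applicable to high dimensional data. arXiv:2412.05608.

\item {\sc Cai, T. T.} and {\sc Ma, Z.} (2013). Optimal hypothesis testing for high dimensional covariance matrices. {\it Bernoulli} {\bf 19}, 2359--2388.

\item {\sc Chen, S. X., Zhang, L. X.} and {\sc Zhong, P. S.} (2010). Tests for high-dimensional covariance matrices. {\it J. Am. Statist. Assoc.} {\bf 105}, 810--819.

\item {\sc Chen, Z.} and {\sc Dongarra, J. J.} (2005). Condition numbers of Gaussian random matrices. {\it SIAM J. Matrix Anal. Appl.} {\bf 27}, 603--620.

\item {\sc Chikuse, Y.} (1990). The matrix angular central Gaussian distribution. {\it J. Multivar. Anal.} {\bf 33}, 265--274.

\item {\sc Chikuse, Y.} and {\sc Watson, G. S.} (1995). Large sample asymptotic theory of tests for uniformity on the Grassmann manifold. {\it J. Multivar. Anal.} {\bf 54}, 18--31.

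\item {\sc D\"obler, C.} (2024). The Berry--Esseen bound in de Jong's CLT. {\it Statist. Probab. Lett.}; arXiv:2307.03189.

\item {\sc D\"umbgen, L., Pauly, M.} and {\sc Schweizer, T.} (2015). M-functionals of multivariate scatter. {\it Statist. Surv.} {\bf 9}, 32--105.

\item {\sc Feng, L.} (2015). High dimensional rank tests for sphericity. arXiv:1502.04558.

\item {\sc Feng, L.} (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\item {\sc Feng, L.} and {\sc Liu, B.} (2017). High-dimensional rank tests for sphericity. {\it J. Multivar. Anal.} {\bf 155}, 217--233.

\item {\sc Halko, N., Martinsson, P. G.} and {\sc Tropp, J. A.} (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. {\it SIAM Rev.} {\bf 53}, 217--288.

\item {\sc Hallin, M.} and {\sc Paindaveine, D.} (2006). Semiparametrically efficient rank-based inference for shape. I. Optimal rank-based tests for sphericity. {\it Ann. Statist.} {\bf 34}, 2707--2756.

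\item {\sc Hansen, P. R., Ploberger, W.} and {\sc Tong, C.} (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

\item {\sc Hoeffding, W.} (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.

\item {\sc Hu, J., Li, W., Liu, Z.} and {\sc Zhou, W.} (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. {\it Ann. Statist.} {\bf 47}, 527--555.

\item {\sc Janson, S.} (1995). Random regular graphs: asymptotic distributions and contiguity. {\it Combin. Probab. Comput.} {\bf 4}, 369--405.

\item {\sc Janson, S.} (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.

\item {\sc John, S.} (1971). Some optimal multivariate tests. {\it Biometrika} {\bf 58}, 123--127.

\item {\sc Ledoit, O.} and {\sc Wolf, M.} (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. {\it Ann. Statist.} {\bf 30}, 1081--1102.

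\item {\sc Mauchly, J. W.} (1940). Significance test for sphericity of a normal $n$-variate distribution. {\it Ann. Math. Statist.} {\bf 11}, 204--209.

\item {\sc Meckes, E. S.} (2019). {\it The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\item {\sc Paindaveine, D.} and {\sc Verdebout, T.} (2016). On high-dimensional sign tests. {\it Bernoulli} {\bf 22}, 1745--1769.

\item {\sc Sirki\"a, S., Taskinen, S., Oja, H.} and {\sc Tyler, D. E.} (2009). Tests and estimates of shape based on spatial signs and ranks. {\it J. Nonparametr. Statist.} {\bf 21}, 155--176.

\item {\sc Zhao, P., Yang, W., Feng, L.} and {\sc Wang, Z.} (2024). Adaptive sphericity tests for high dimensional data. arXiv:2410.24094.

\item {\sc Zou, C., Peng, L., Feng, L.} and {\sc Wang, Z.} (2014). Multivariate sign-based high-dimensional tests for sphericity. {\it Biometrika} {\bf 101}, 229--236.
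\end{description}

\end{document}
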